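\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Remark}{\bf Remark}[section]
\newtheorem{Definition}{\bf Definition}[section]
\newtheorem{Theorem}{\bf Theorem}[section]
\newtheorem{Lemma}{\bf Lemma}[section]
\newtheorem{Property}{Property}[section]
\newtheorem{Assumption}{\bf Assumption}[section]
\newtheorem{ALemma}{\bf Lemma}
\renewcommand{\theALemma}{A.\arabic{ALemma}}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\DD}{\mathbb D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{\LARGE \bf Cooperative Robust Output Regulation of Discrete-Time Linear Multi-Agent Systems with Unknown Constant Delays by Time-Invariant Control}
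\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats cooperative robust output regulation for discrete-time linear agents with a common nominal model. The input and communication delays are constant, unknown and nonuniform, and a bound on them is given. We assume the usual stabilizability, detectability and transmission zero conditions, and an exosystem without decaying modes. For communication delays that depend only on the receiving agent, we prove that a linear time-invariant output feedback law exists for every delay bound if and only if three conditions hold: the graph has a spanning tree rooted at the leader, neither the agents nor the exosystem have an eigenvalue outside the unit circle, and a parity condition is met at $z=-1$. The last condition is void unless $-1$ is an eigenvalue. The law is the same for all agents and uses only relative outputs, while the conditions are necessary even for centralized linear time-invariant laws with the same measurements. Link-dependent delays require one more condition, which holds for almost all edge weights. We also determine when, for every delay bound, one such distributed law serves all normalized graphs of any size with a given spectral bound. The additional requirement is that the nonreal eigenvalues on the unit circle be roots of unity of low enough order.
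\end{abstract}

\section{INTRODUCTION}

In cooperative output regulation, a group of followers must track a reference and reject disturbances produced by a leader, each using only information from its neighbors. The feedforward design \cite{Su1} needs exact follower models. The distributed internal model design \cite{Wang10,Su3}, which builds on \cite{Da,FW}, also tolerates small perturbations of these models.

Input and communication delays were brought into the second design by Lu and Huang \cite{Lu} in continuous time and by Yan and Huang \cite{YH} in discrete time. Besides the standard conditions, \cite{YH} assumes that the exosystem has its eigenvalues on the unit circle and that the followers have none outside it. Its main theorems state that the problem is then solvable exactly when the graph has a spanning tree rooted at the leader. All agents there have the same input delay, all links have the same communication delay, and the gains are computed from the exact sum of the two. The output feedback law also uses the observer states of the neighbors. More recent work covers heterogeneous followers without delays \cite{Gul}, and known nonuniform communication delays on acyclic graphs \cite{Fang}.

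Unknown delays have been studied mainly for synchronization. Low-gain protocols tolerate them up to a limit set by the agent dynamics \cite{Wang13,Zhang18,Liu20}. For example, the sufficient condition of \cite{Liu20} is $\bar r\,\omega_{\max}<\pi/2$, where $\bar r$ bounds the delays and $\omega_{\max}$ is the highest frequency of an undamped mode. In continuous time some such limit is unavoidable. Middleton and Miller \cite{MM} proved that a nonzero imaginary pole of a scalar plant bounds the delay margin of all linear time-invariant (LTI) controllers. In discrete time, Gaudette and Miller \cite{GM} determined when the achievable margin of a scalar plant is nonzero, the obstruction being a real pole in $(-\infty,-1]$. Time-varying controllers can do more \cite{KPT,ZFW}, and they are not considered here.

We will show that in discrete time a nonreal eigenvalue on the unit circle puts no limit on the unknown delay. The reason is that integer delays below a given bound produce only finitely many phase shifts at that eigenvalue, and the loop gain can be steered between them. Under the standard stabilizability, detectability and transmission zero conditions, and for constant delays, we obtain three results.
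\begin{enumerate}
\item Under the eigenvalue assumptions of \cite{YH}, Theorem \ref{T1} gives necessary and sufficient conditions for one distributed LTI law to work for all delays taken from arbitrary finite sets. If $-1$ is an eigenvalue of neither the followers nor the exosystem, a spanning tree is enough. This holds for all edge weights when communication delays depend only on the receiver, and for almost all weights in general. No controller state is exchanged. The solvability result of \cite{YH} is the case of one-element sets.
\item Theorem \ref{T2} shows that, for an exosystem without decaying modes, those eigenvalue assumptions are necessary if every delay bound is to be tolerated by LTI output feedback.
\item Theorem \ref{T3} treats all normalized graphs whose follower adjacency matrix has spectral radius at most $\rho<1$, with receiver-dependent communication delays. It gives the exact condition under which, for every delay bound, one distributed LTI law serves all these graphs.
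\end{enumerate}

Several of our tools are classical. We use the internal model framework as in \cite{Su3,YH}, the reduction to eigenvalues of the coupling matrix \cite{Fax}, and the Youla parametrization \cite{Vid}. Treating robust stabilization as the avoidance of values by an analytic function goes back to \cite{KT}; see also \cite{Blondel}. Filters with geometrically spaced poles are familiar from fractional-order control \cite{Ous}. What we add is a multivariable closed loop whose eigenvalues follow prescribed paths near the undamped modes, together with matching impossibility results.

Section \ref{S2} states the problem, and Section \ref{S3} reduces it to a determinant condition. Section \ref{S4} contains the theorems. Section \ref{S5} gives an explicit law for the example of \cite{YH}, and Section \ref{S6} concludes. The Appendix supplies the complex analysis used for necessity.

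{\bf Notation.} We write $\sigma(\cdot)$ for the spectrum, $\otimes$ for the Kronecker product, $\col$ for a stacked vector, $\imath$ for the imaginary unit, and $\mathbb Z^+$ for the nonnegative integers. $\DD$ is the open unit disc, and $\EE=\{|z|\ge1\}\cup\{\infty\}$. $RH_\infty$ is the set of real rational matrices without poles in $\EE$. For a rational function $\varphi$, we put $\varphi^*(z)=\overline{\varphi(\bar z)}$.

\section{PROBLEM FORMULATION AND PRELIMINARIES}\label{S2}

\subsection{Graph}

Let $\bar{\mathcal G}$ be a digraph without self-loops on the nodes $0,1,\dots,N$, with node $0$ as the leader. The weight $a_{ij}$ is positive if there is an edge from $j$ to $i$, and zero otherwise. The matrix $H\in\R^{N\times N}$ has diagonal entries $\sum_{j=0}^Na_{ij}$ and off-diagonal entries $-a_{ij}$. If $\bar{\mathcal G}$ has a spanning tree rooted at $0$, then every eigenvalue of $H$ has positive real part \cite[Lemma 1]{Su1}.

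\subsection{Problem Formulation}

The followers $i=1,\dots,N$ and the leader are
\begin{equation}\label{plant}
\begin{aligned}
x_i(t+1)&=(A+\delta_iA)x_i(t)+(B+\delta_iB)u_i(t-h_i)+(E+\delta_iE)v(t),\\
y_i(t)&=(C+\delta_iC)x_i(t),\\
v(t+1)&=Sv(t),\qquad y_0(t)=-Fv(t),
\end{aligned}
\end{equation}
with $x_i\in\R^n$, $u_i\in\R^m$, $y_i\in\R^p$ and $v\in\R^q$, $q\ge1$. The vector $w$ collects all entries of the perturbations $\delta_iA,\delta_iB,\delta_iE,\delta_iC$. Throughout, $S$ has no eigenvalue in $\DD$. The regulated outputs are $e_i=y_i-y_0$. Follower $i$ measures only
\begin{equation}\label{ev}
e_{vi}(t)=\sum_{j=0}^Na_{ij}\big(y_i(t-d_{ij})-y_j(t-d_{ij})\big).
\end{equation}
As in \cite{YH}, a communication delay acts on the whole relative output.

The designer knows two finite nonempty sets $R_{con},R_{com}\subset\mathbb Z^+$. A {\em delay pattern} is a choice of constants $h_i\in R_{con}$ and $d_{ij}\in R_{com}$. Let $\cD$ be the set of all patterns, and let $\cD_0$ consist of those in which $d_{ij}=d_i$ depends only on the receiver. The set of total delays is
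\[
R=\{h+d:\ h\in R_{con},\ d\in R_{com}\}.
\]

By a {\em distributed law} we mean
\begin{equation}\label{dist}
\xi_i(t+1)=A_c\xi_i(t)+B_ce_{vi}(t),\qquad u_i(t)=C_c\xi_i(t)+D_ce_{vi}(t),
\end{equation}
with the same real matrices for all $i$. The laws that we construct have $D_c=0$. For necessity we also admit {\em centralized laws}
\begin{equation}\label{cent}
\xi(t+1)=\hat A\xi(t)+\hat Be_v(t),\qquad u(t)=\hat C\xi(t)+\hat De_v(t),
\end{equation}
where $u$ and $e_v$ are the stacked signals and the real matrices are unrestricted. These include \eqref{dist}, laws that differ between agents, and laws that exchange controller states.

\begin{Definition}
A law solves the cooperative robust output regulation problem on a set of delay patterns if the next two properties hold for each pattern in the set.
\end{Definition}

\begin{Property}\label{P1}
With $w=0$ and $v=0$, the closed loop is exponentially stable.
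\end{Property}

\begin{Property}\label{P2}
For all $w$ in some open neighborhood $W$ of $0$ and all initial data, $e_i(t)\to0$ as $t\to\infty$, $i=1,\dots,N$.
\end{Property}

For a given graph there are finitely many patterns, so one $W$ serves all of them.

\section{A GENERAL FRAMEWORK}\label{S3}

We first gather the graph and all the delays into one matrix. Let $H(z)$ be obtained from $H$ by replacing each $a_{ij}$ with $a_{ij}z^{-d_{ij}}$. Define the {\em coupling matrix}
\[
M(z)=H(z)D(z),\qquad D(z)=\diag(z^{-h_1},\dots,z^{-h_N}).
\]
Then $M(1)=H$. For a pattern in $\cD_0$ we have $H(z)=\diag(z^{-d_i})H$.

With a law \eqref{cent} we associate the delay-free matrices
\[
\bA=\begin{pmatrix}I_N\otimes A&(I_N\otimes B)\hat C\\0&\hat A\end{pmatrix},\quad
\bB=\begin{pmatrix}(I_N\otimes B)\hat D\\ \hat B\end{pmatrix},\quad
\bC=\begin{pmatrix}I_N\otimes C&0\end{pmatrix}.
\]
Let $n_c$ be the size of $\bA$, and for $M\in\CC^{N\times N}$ put
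\[
\Delta(z,M)=\det\big(zI-\bA-\bB(M\otimes I_p)\bC\big).
\]
For a distributed law, $f(z,\lambda)$ denotes this polynomial in the case $N=1$, $M=\lambda$.

\begin{Lemma}\label{Lchar}
Property \ref{P1} holds if and only if $\Delta(z,M(z))\ne0$ for all $|z|\ge1$. For a distributed law, this means that $f(z,\lambda)\ne0$ whenever $|z|\ge1$ and $\lambda\in\sigma(M(z))$.
\end{Lemma}

\begin{Proof}
The nominal closed loop is exponentially stable exactly when its characteristic matrix
\[
\begin{pmatrix}
zI-I_N\otimes A-(D(z)\otimes B)\hat D(H(z)\otimes C)&-(D(z)\otimes B)\hat C\\
-\hat B(H(z)\otimes C)&zI-\hat A
\end{pmatrix}
\]
is nonsingular for $|z|\ge1$. A similarity by $\diag(D(z)\otimes I_n,I)$ turns it into $zI-\bA-\bB(M(z)\otimes I_p)\bC$. For a distributed law, group the states by agent and triangularize $M$. This gives $\Delta(z,M)=\prod_jf(z,\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $M$.
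\end{Proof}

Let $\alpha$ be the minimal polynomial of $S$, and let $\beta$ be its companion matrix with ones on the superdiagonal. Put
\[
G_1=I_p\otimes\beta,\qquad G_2=I_p\otimes\col(0,\dots,0,1),\qquad G_3=I_p\otimes(1,0,\dots,0).
\]
The {\em distributed internal model} is
\begin{equation}\label{im}
\chi_i(t+1)=G_1\chi_i(t)+G_2e_{vi}(t),\qquad \eta_i(t)=G_3\chi_i(t).
\end{equation}
If $\mathsf z$ denotes the forward shift, then $\alpha(\mathsf z)\eta_i=e_{vi}$.

\begin{Lemma}\label{Lim}
Suppose that a law contains \eqref{im} as a subsystem. If, for some pattern, Property \ref{P1} holds and $\det H(\zeta)\ne0$ for all $\zeta\in\sigma(S)$, then Property \ref{P2} holds for that pattern.
\end{Lemma}

\begin{Proof}
Include the required past values of $u$ and $e=\col(e_1,\dots,e_N)$ in the state. The closed loop becomes $x_c(t+1)=A_wx_c(t)+B_wv(t)$, and $A_w$ is Schur for $w$ near $0$. The equation $X_wS=A_wX_w+B_w$ has a solution, and $x_c(t)-X_wv(t)\to0$ for every trajectory. It is therefore enough to show that $e=0$ along the trajectory $X_wv(t)$.

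Along it, every signal is a linear function of $v(t)$ and is annihilated by $\alpha(\mathsf z)$. In particular $e_{vi}=\alpha(\mathsf z)\eta_i=0$. Choose $\bar d$ so that $P(z)=z^{\bar d}H(z)$ is polynomial. By \eqref{ev}, $(P(\mathsf z)\otimes I_p)e=0$. Multiplication by the adjugate gives $(\det P)(\mathsf z)e=0$. Since $\det P$ and $\alpha$ are coprime, $e=0$.
\end{Proof}

\section{MAIN RESULT}\label{S4}

Define
\[
\cZ=\{\zeta\in\sigma(A)\cup\sigma(S):|\zeta|\ge1\},\qquad
\nu=\rank\begin{pmatrix}A+I&B\\C&0\end{pmatrix}-n .
\]
Let $g(\zeta)=p$ if $\zeta\in\sigma(S)$, and $g(\zeta)=\dim\ker(\zeta I-A)$ otherwise. We will refer to the following conditions.

\begin{Assumption}\label{A1}
$(A,B)$ is a stabilizable pair.
\end{Assumption}
\begin{Assumption}\label{A2}
$(C,A)$ is a detectable pair.
\end{Assumption}
\begin{Assumption}\label{A3}
$\begin{pmatrix}A-\zeta I&B\\C&0\end{pmatrix}$ has full row rank at each $\zeta\in\sigma(S)$.
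\end{Assumption}
\begin{Assumption}\label{A4}
$\bar{\mathcal G}$ has a spanning tree rooted at the leader.
\end{Assumption}
\begin{Assumption}\label{A5}
$\sigma(S)$ lies on the unit circle.
\end{Assumption}
\begin{Assumption}\label{A6}
$\sigma(A)$ lies in the closed unit disc.
\end{Assumption}
\begin{Assumption}\label{A7}
The interval $[g(-1),\nu]$ contains an even integer.
\end{Assumption}

\begin{Remark}\label{Rnu}
The first six conditions are those of \cite{YH}. To interpret the seventh, suppose that Assumptions \ref{A1}--\ref{A3} hold and put
\[
\mathcal V=\{Cx:\ (A+I)x\in\im B\}.
\]
Since $(A+I,\ B)$ has rank $n$, we have $\dim\mathcal V=\nu$. The matrix $C$ maps $\ker(A+I)$ injectively into $\mathcal V$, and $\nu=p$ if $-1\in\sigma(S)$. Hence $g(-1)\le\nu$, and Assumption \ref{A7} fails exactly when $g(-1)=\nu$ and this number is odd. It holds whenever $-1\notin\cZ$. If $-1\in\sigma(S)$, it says that $p$ is even.
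\end{Remark}

Three lemmas prepare the construction. The first is the Youla parametrization for one follower in series with its internal model.

\begin{Lemma}\label{Lyoula}
Under Assumptions \ref{A1}--\ref{A3}, let $n_a=n+p\deg\alpha$. There are $U,V,X,Y\in RH_\infty$, with $V$ of size $p\times p$, having the following properties.

(a) $XV+UY=I_p$.

(b) The poles of $V^{-1}$ in $\EE$ belong to $\cZ$ and have order at most $n_a$.

(c) $\dim\ker V(-1)=g(-1)$ and $\rank U(-1)=\nu$.

(d) For each $m\times p$ matrix $Q\in RH_\infty$, there is a distributed law containing \eqref{im} such that, for $|z|\ge1$ and $\lambda\in\CC$, $f(z,1)\ne0$ and
\begin{equation}\label{fT}
f(z,\lambda)=f(z,1)\det\big(I_p+(\lambda-1)T(z)\big),\qquad T=U(Y+QV).
\end{equation}
\end{Lemma}

\begin{Proof}
Let
\[
A_a=\begin{pmatrix}A&0\\G_2C&G_1\end{pmatrix},\qquad
B_a=\begin{pmatrix}B\\0\end{pmatrix},\qquad
C_a=\begin{pmatrix}0&G_3\end{pmatrix}.
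\]
By the companion form, for $\eta=G_3\chi$,
\begin{equation}\label{comp}
(zI-G_1)\chi=G_2y\iff \chi=\eta\otimes\col(1,z,\dots,z^{\deg\alpha-1})\ \text{ and }\ \alpha(z)\eta=y .
\end{equation}
So an eigenvector $\col(x,\chi)$ of $A_a$ in $\ker C_a$ has $\chi=0$ and $Cx=0$. Thus $(C_a,A_a)$ is detectable.

Next, let $(a,b)$ be a left null vector of $(A_a-zI,\ B_a)$ with $|z|\ge1$. If $b\ne0$, then $z\in\sigma(S)$, and $bG_2\ne0$ because $(G_1,G_2)$ is controllable. The row $(a,bG_2)$ then contradicts Assumption \ref{A3}. Hence $b=0$, and $a=0$ by Assumption \ref{A1}. Thus $(A_a,B_a)$ is stabilizable.

Choose $K,L$ such that $A_K=A_a+B_aK$ and $A_L=A_a+LC_a$ are Schur, and set
\[
\begin{aligned}
U&=C_a(zI-A_K)^{-1}B_a,& X&=I-C_a(zI-A_K)^{-1}L,\\
Y&=K(zI-A_L)^{-1}L,& V&=I+C_a(zI-A_L)^{-1}L .
\end{aligned}
\]
The resolvent identity and $A_K-A_L=B_aK-LC_a$ give (a). The formula $V^{-1}=I-C_a(zI-A_a)^{-1}L$ gives (b).

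The nullity of $V(-1)$ equals that of $I+(-I-A_L)^{-1}LC_a$, hence that of $A_a+I$. If $-1\notin\sigma(S)$, this is $\dim\ker(A+I)$. If $-1\in\sigma(S)$, it is at least $\dim\ker(G_1+I)=p$, and it cannot exceed the size $p$ of $V$. Moreover, by \eqref{comp},
\[
\im U(-1)=\{C_ax_a:(A_a+I)x_a\in\im B_a\}=\{\eta:\alpha(-1)\eta\in\mathcal V\}.
\]
This space has dimension $\nu$ whether or not $\alpha(-1)=0$. This proves (c).

For (d), realize $Q$ with a Schur state matrix and complete \eqref{im} by
\begin{equation}\label{law}
\begin{aligned}
\hat x_i(t+1)&=A_a\hat x_i(t)+B_au_i(t)+L\big(C_a\hat x_i(t)-\eta_i(t)\big),\\
u_i&=K\hat x_i+Q(\mathsf z)\big(C_a\hat x_i-\eta_i\big).
\end{aligned}
\end{equation}
Consider one nominal follower without delays, with $v=0$ and $e_v=\lambda y$, where $\lambda\ne0$. The state $x_a=\col(x,\chi/\lambda)$ obeys $x_a(t+1)=A_ax_a(t)+B_au(t)$. Also $\eta=C_ax_a+d$, where $d=(\lambda-1)C_ax_a$.

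Regard $d$ for the moment as an external input, and let $\tilde x=\hat x-x_a$. Then
\[
\mathsf z\tilde x=A_L\tilde x-Ld,\qquad
\mathsf zx_a=A_Kx_a+B_a\big(K\tilde x+Q(\mathsf z)(C_a\tilde x-d)\big).
\]
This is a cascade of stable systems. Its characteristic polynomial is $f(z,1)$, and its transfer matrix from $d$ to $C_ax_a$ is $-T$. Closing the loop $d=(\lambda-1)C_ax_a$ gives \eqref{fT}. The case $\lambda=0$ follows by continuity.
\end{Proof}

The second lemma produces a stable filter whose values stay close to a given path.

\begin{Lemma}\label{Lpath}
Let $|\zeta|=1$ and $\epsilon>0$, and let $\Gamma\subset\CC$ be a continuous path from $0$ to $1$. There is a rational function $\varphi$ without poles in $\EE$ such that $\varphi(\zeta)=1$ and, for $z\in\EE$,
\[
\operatorname{dist}(\varphi(z),\Gamma)\le\epsilon,\qquad
|\varphi(z)|\le\epsilon\ \text{ if }|z-\zeta|\ge\epsilon .
\]
If $\zeta$ and $\Gamma$ are real, $\varphi$ has real coefficients.
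\end{Lemma}

\begin{Proof}
For $0<\delta<1$, put
\begin{equation}\label{lag}
b_{\zeta,\delta}(z)=\frac{\delta\zeta}{z-(1-\delta)\zeta}.
\end{equation}
On $\EE$ the denominator has modulus at least $\delta$, and hence also at least $|z-\zeta|/2$. Therefore
\begin{equation}\label{lagb}
|b_{\zeta,\delta}|\le1,\qquad |b_{\zeta,\delta}|\le\frac{2\delta}{|z-\zeta|},\qquad |1-b_{\zeta,\delta}|\le\frac{|z-\zeta|}{\delta}.
\end{equation}
Choose points $\tau_0=0,\tau_1,\dots,\tau_l=1$ on $\Gamma$ whose increments $c_k=\tau_k-\tau_{k-1}$ satisfy $|c_k|\le\epsilon/2$. Let $\ell=\sum_k|c_k|\ge1$, take $\delta<\min\{1,\epsilon/(4\ell)\}$, and define
\[
\varphi=\sum_{k=1}^lc_k\,b_{\zeta,\delta^{2k}} .
\]
Clearly $\varphi(\zeta)=1$. If $|z-\zeta|\ge\delta$, then \eqref{lagb} gives $|\varphi(z)|\le2\delta\ell\le\epsilon$. This covers all $z$ with $|z-\zeta|\ge\epsilon$.

If $|z-\zeta|<\delta$, let $j\le l$ be the largest index with $|z-\zeta|<\delta^{2j-1}$. By \eqref{lagb}, $|1-b_{\zeta,\delta^{2k}}(z)|\le\delta$ for $k<j$, and $|b_{\zeta,\delta^{2k}}(z)|\le2\delta$ for $k>j$. Hence $|\varphi(z)-\tau_{j-1}|\le|c_j|+2\delta\ell\le\epsilon$.
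\end{Proof}

Now consider any family of networks, each consisting of a graph and a delay pattern. The number of followers may vary within the family. For $|\zeta|=1$, let $\Sigma(\zeta)$ be the set of limits of all convergent sequences
\[
\lambda_j\in\sigma(M_j(z_j)),\qquad |z_j|\ge1,\quad z_j\to\zeta,
\]
where the $M_j$ are coupling matrices of members of the family. Coupling matrices have real coefficients, so $\Sigma(\bar\zeta)$ is the complex conjugate of $\Sigma(\zeta)$. We call a ray $\{ae^{\imath\vartheta}:a\ge0\}$ with $0<\vartheta<2\pi$ {\em free at $\zeta$} if it does not meet $\Sigma(\zeta)$.

\begin{Lemma}\label{Lkey}
Let Assumptions \ref{A1}--\ref{A3}, \ref{A5} and \ref{A6} hold. Suppose that a family of networks satisfies the following conditions.

(a) The eigenvalues of its coupling matrices are uniformly bounded on $|z|\ge1$.

(b) There is a free ray at each $\zeta\in\cZ$.

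(c) For each real $\zeta\in\cZ$, either $(-\infty,0]$ is free at $\zeta$, or $\zeta=-1$ and Assumption \ref{A7} holds.

\noindent Then one distributed law gives Properties \ref{P1} and \ref{P2} for every member of the family.
\end{Lemma}

\begin{Proof}
Select a free ray at each point of $\cZ$. Take conjugate rays at conjugate nonreal points, and take $(-\infty,0]$ at a real point whenever it is free. Call $-1$ {\em exceptional} if it belongs to $\cZ$ and $(-\infty,0]$ is not free there.

Let $\Gamma_\zeta$ consist of $0$ and the points $1/(1-\mu)$ with $\mu$ on the selected ray. The ray does not contain $1$, so $\Gamma_\zeta$ is a path in $\CC$ from $0$ to $1$. For $\tau=1/(1-\mu)$ we have $1+(\lambda-1)\tau=(\lambda-\mu)/(1-\mu)$. Hence
\begin{equation}\label{avoid}
1+(\lambda-1)\tau\ne0\qquad\text{for all }\lambda\in\Sigma(\zeta),\ \tau\in\Gamma_\zeta .
\end{equation}
Since $\Sigma(-1)$ is symmetric about the real axis, for $\zeta=-1$ this also holds when $\bar\tau\in\Gamma_{-1}$.

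{\em Step 1: making $T$ a projection at the points of $\cZ$.}
By Lemma \ref{Lyoula}(a), $U(\zeta)Y(\zeta)$ is the identity on $\ker V(\zeta)$. Thus $\ker V(\zeta)\subset\im U(\zeta)$. Choose projections $\Pi_\zeta$, $\zeta\in\cZ$, with
\[
\ker V(\zeta)\subset\im\Pi_\zeta\subset\im U(\zeta),\qquad \Pi_{\bar\zeta}=\overline{\Pi_\zeta}.
\]
If $-1$ is exceptional, choose $\Pi_{-1}$ of even rank. This is possible by Assumption \ref{A7} and Lemma \ref{Lyoula}(c).

The matrix $\Pi_\zeta-U(\zeta)Y(\zeta)$ vanishes on $\ker V(\zeta)$ and has its range in $\im U(\zeta)$. It therefore equals $U(\zeta)Q_\zeta V(\zeta)$, where
\[
Q_\zeta=U(\zeta)^\dagger\big(\Pi_\zeta-U(\zeta)Y(\zeta)\big)V(\zeta)^\dagger
\]
and $\dagger$ denotes the Moore--Penrose inverse. These values are conjugate at conjugate points. Lagrange interpolation gives a real matrix polynomial $Q_1$ in $z^{-1}$ with $Q_1(\zeta)=Q_\zeta$. Then $T_1=U(Y+Q_1V)$ satisfies $T_1(\zeta)=\Pi_\zeta$ on $\cZ$.

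In the exceptional case, $\Pi_{-1}=\diag(I_2,\dots,I_2,0)$ in some real basis. Replace each block $I_2$ by $\frac12\left(\begin{smallmatrix}1&-\imath\\ \imath&1\end{smallmatrix}\right)$. This gives a complex projection $J$ with
\[
J+\bar J=\Pi_{-1},\qquad J\bar J=\bar JJ=0 .
\]

{\em Step 2: attaching the paths.}
Let $\epsilon>0$ be smaller than the distance between any two points of $\cZ$. Take $\varphi_\zeta$ from Lemma \ref{Lpath} for $\zeta$, $\Gamma_\zeta$ and $\epsilon$, with $\varphi_{\bar\zeta}=\varphi_\zeta^*$ for nonreal $\zeta$. Put $\Phi_\zeta=\varphi_\zeta I_p$, except that in the exceptional case
\[
\Phi_{-1}=\varphi_{-1}J+\varphi_{-1}^*\bar J+\tfrac12(\varphi_{-1}+\varphi_{-1}^*)(I-\Pi_{-1}).
\]
In all cases $\Phi_\zeta(\zeta)=I$. The sum $\Phi_0=\sum_{\zeta\in\cZ}\Phi_\zeta$ has real coefficients and belongs to $RH_\infty$. On $\cZ$ it satisfies $\|I-\Phi_0\|\le c_0\epsilon$, with $c_0$ independent of $\epsilon$.

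Using \eqref{lag}, define
\[
\psi_\delta=\prod_{\zeta\in\cZ}(1-b_{\zeta,\delta})^{n_a},\qquad \Phi=I-\psi_\delta(I-\Phi_0).
\]
The function $\psi_\delta\in RH_\infty$ is bounded on $\EE$ by $c_1=2^{n_a|\cZ|}$. As $\delta\to0$, it tends to $1$ uniformly on compact subsets of $\EE\setminus\cZ$. We have
\[
\Phi-\Phi_0=(1-\psi_\delta)(I-\Phi_0),
\]
and $\|I-\Phi_0\|\le(c_0+1)\epsilon$ on a neighborhood of $\cZ$. So we can fix $\delta$, depending on $\epsilon$, such that
\begin{equation}\label{close}
\sup_{\EE}\|\Phi-\Phi_0\|\le(c_0+1)(c_1+1)\epsilon .
\end{equation}
Since $\psi_\delta$ vanishes to order $n_a$ on $\cZ$, Lemma \ref{Lyoula}(b) gives $\psi_\delta V^{-1}\in RH_\infty$. Therefore $T_\epsilon=T_1\Phi$ equals $U(Y+QV)$ with
\[
Q=Q_1-(Y+Q_1V)(I-\Phi_0)\psi_\delta V^{-1}\in RH_\infty .
\]
Let the law be the one given by Lemma \ref{Lyoula}(d) for this $Q$.

{\em Step 3: stability.}
We claim that, for all small $\epsilon$, this law gives Property \ref{P1} for every member. Suppose not. By Lemma \ref{Lchar} and \eqref{fT}, there are $\epsilon_j\to0$, coupling matrices $M_j$, points $|z_j|\ge1$ and $\lambda_j\in\sigma(M_j(z_j))$ such that
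\begin{equation}\label{bad}
\det\big(I+(\lambda_j-1)T_{\epsilon_j}(z_j)\big)=0 .
\end{equation}
By (a), we may pass to a subsequence with $z_j\to\zeta\in\EE$ and $\lambda_j\to\lambda\in\CC$. Note that $T_1$ is continuous on $\EE$ and does not depend on $\epsilon$.

If $\zeta\notin\cZ$, then Lemma \ref{Lpath} and \eqref{close} give $T_{\epsilon_j}(z_j)\to0$. This contradicts \eqref{bad}.

If $\zeta\in\cZ$, then $\lambda\in\Sigma(\zeta)$ and $T_1(z_j)\to\Pi_\zeta$. The terms of $\Phi_0(z_j)$ other than $\Phi_\zeta(z_j)$ tend to zero. Along a further subsequence, $\varphi_\zeta(z_j)\to\tau\in\Gamma_\zeta$. In the exceptional case we may also assume that $\varphi_{-1}^*(z_j)\to\tau'$ with $\overline{\tau'}\in\Gamma_{-1}$. Thus $T_{\epsilon_j}(z_j)$ converges to $\tau\Pi_\zeta$, or to $\tau J+\tau'\bar J$ in the exceptional case. Every eigenvalue of the limit is $0$, $\tau$ or $\tau'$. By \eqref{avoid}, the determinants in \eqref{bad} have a nonzero limit. This contradiction proves the claim.

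Finally, every ray contains $0$, and $\sigma(M(\zeta))\subset\Sigma(\zeta)$ for each member. So (b) gives $\det H(\zeta)\ne0$ on $\cZ$, and Lemma \ref{Lim} yields Property \ref{P2}.
\end{Proof}

The next lemma collects the algebraic obstructions. It uses the following {\em parity condition}:
\begin{equation}\tag{P}\label{par}
\text{Assumption \ref{A7} holds, or all elements of $R$ have the same parity.}
\end{equation}

\begin{Lemma}\label{Lnec}
Let Assumptions \ref{A1}--\ref{A3} hold.

(a) If a centralized law solves the problem for one pattern, then Assumption \ref{A4} holds, and
\[
\dim\ker(\zeta I-\bA)\ge Ng(\zeta),\qquad \det H(\zeta)\ne0\qquad\text{for all }\zeta\in\cZ .
\]

(b) If a centralized law solves the problem on $\cD_0$, then \eqref{par} holds.
\end{Lemma}

\begin{Proof}
(a) We begin with the usual internal model argument. Let $Sv_0=\zeta v_0$ with $v_0\ne0$. By linearity we may use the complex signal $v(t)=\zeta^tv_0$. Perturb only the matrices $E$. By stability, the closed loop has a solution proportional to $\zeta^t$. Since $|\zeta|\ge1$, Property \ref{P2} forces $e=0$, and hence $e_v=0$, along it.

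Subtracting the corresponding solution for $w=0$, we find vectors $x_*\in\ker(I_N\otimes C)$ and $\xi_*\in\ker(\zeta I-\hat A)$ with
\[
\col(\delta_1Ev_0,\dots,\delta_NEv_0)=\big(I_N\otimes(\zeta I-A)\big)x_*-(D(\zeta)\otimes B)\hat C\xi_* .
\]
The left-hand sides span $\CC^{Nn}$, and $\rank C=p$ by Assumption \ref{A3}. Hence $Nn\le N(n-p)+\dim\ker(\zeta I-\hat A)$, that is, $\dim\ker(\zeta I-\hat A)\ge Np$. The nullity of the block triangular matrix $\zeta I-\bA$ is at least that of either diagonal block. This proves the inequality for all $\zeta\in\cZ$.

Suppose that $\zeta\in\cZ$ and $M(\zeta)a=0$ with $a\ne0$. If $\zeta\in\sigma(S)$, then $\bB(M(\zeta)\otimes I_p)\bC$ has rank less than $Np$, while $\zeta I-\bA$ has nullity at least $Np$. Otherwise $Ax=\zeta x$ for some $x\ne0$, and both matrices annihilate $\col(a\otimes x,0)$. In either case $\Delta(\zeta,M(\zeta))=0$, contrary to Lemma \ref{Lchar}. Thus $\det H(\zeta)\ne0$.

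Let $\mathcal J$ be the set of nodes not reachable from the leader. The rows of $H(z)$ indexed by $\mathcal J$ are supported in $\mathcal J$, and each has zero sum. If $\mathcal J$ were nonempty, $H(z)$ would be singular for every $z$. Since $\cZ\ne\emptyset$, Assumption \ref{A4} follows.

(b) Suppose that \eqref{par} fails. Then $g(-1)=\nu$ is odd, so $-1\in\cZ$. Choose two patterns in $\cD_0$ that differ only in the delays of follower $1$, with values of $h_1+d_1$ of opposite parity. Let $M_0,M_1$ be their coupling matrices at $z=-1$. Then $\det M_1=-\det M_0\ne0$.

For each pattern, $z^{-n_c}\Delta(z,M(z))$ is real and nonzero on $(-\infty,-1]$, and it tends to $1$ at $-\infty$. Consequently
\begin{equation}\label{sign}
0<\frac{\Delta(-1,M_1)}{\Delta(-1,M_0)}=\det\big(I+G((M_1-M_0)\otimes I_p)\big),
\end{equation}
where $G=\bC(I+\bA_0)^{-1}\bB$ and $\bA_0=\bA+\bB(M_0\otimes I_p)\bC$.

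If $(I+\bA_0)\col(x,\xi)\in\im\bB$, the first block row shows that $(A+I)x_i\in\im B$ for all $i$. Hence $\im G$ is contained in $\mathcal W=\R^N\otimes\mathcal V$, which has dimension $N\nu$.

For $x_c\in\ker(I+\bA)$ we have $(I+\bA_0)x_c=\bB(M_0\otimes I_p)\bC x_c$. So $\bC$ is injective on this kernel, and $G(M_0\otimes I_p)$ fixes $\bC x_c$. By (a), these fixed vectors form a subspace of dimension at least $N\nu$. It lies in $\im G$, so it is all of $\mathcal W$.

The matrix in \eqref{sign} therefore preserves $\mathcal W$ and induces the identity on $\R^{Np}/\mathcal W$. On $\mathcal W$ it acts as
\[
G(M_1\otimes I_p)=G(M_0\otimes I_p)(M_0^{-1}M_1\otimes I_p)=M_0^{-1}M_1\otimes I_{\mathcal V}.
\]
Its determinant is $(-1)^\nu=-1$, which contradicts \eqref{sign}.
\end{Proof}

\begin{Theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A3}, \ref{A5} and \ref{A6} hold, and let $R_{con},R_{com}\subset\mathbb Z^+$ be any finite nonempty sets.

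(i) A distributed law solves the problem on $\cD_0$ if and only if Assumption \ref{A4} and \eqref{par} hold.

(ii) A distributed law solves the problem on $\cD$ if and only if Assumption \ref{A4} and \eqref{par} hold and
\begin{equation}\label{nonres}
\det H(\zeta)\ne0\qquad\text{for all $\zeta\in\cZ$ and all patterns in $\cD$.}
\end{equation}
Under Assumption \ref{A4}, condition \eqref{nonres} holds for all edge weights outside a closed set of measure zero.

\noindent In both parts, the conditions remain necessary if centralized laws are admitted.
\end{Theorem}

\begin{Proof}
Necessity is Lemma \ref{Lnec}. For sufficiency, we apply Lemma \ref{Lkey} to the finite family given by $\cD_0$ or $\cD$. Its condition (a) is clear. By continuity of eigenvalues, $\Sigma(\zeta)$ is the union of the sets $\sigma(M(\zeta))$, so it is finite.

For $\zeta\in\cZ$ this set does not contain $0$. In case (i) this follows from $|\det M(\zeta)|=|\det H|\ne0$, and in case (ii) from \eqref{nonres}. Hence all but finitely many rays are free. At $\zeta=1$, the ray $(-\infty,0]$ is free because $\Sigma(1)=\sigma(H)$.

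It remains to check (c) at $-1$ when Assumption \ref{A7} fails. By \eqref{par}, all elements of $R$ then have one parity, and so do those of $R_{con}$ and those of $R_{com}$. We may assume that the elements of $R$ are even. Indeed, if they are odd, let each controller store $e_{vi}$ for one step before using it. This adds one to every $d_{ij}$ and multiplies $H(z)$ by $z^{-1}$, which affects none of the facts above. Now $M(-1)=H$ for every pattern, so $(-\infty,0]$ is free at $-1$. Lemma \ref{Lkey} gives the law.

For fixed $\zeta$ and fixed delays, $\det H(\zeta)$ is a polynomial in the edge weights. Set the weights to one on a spanning tree and to zero elsewhere. After reordering the nodes, $H(\zeta)$ becomes triangular with nonzero diagonal. So this polynomial is not identically zero, and \eqref{nonres} excludes only the zero sets of finitely many nonzero polynomials.
\end{Proof}

\begin{Remark}
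If $R_{con}$ and $R_{com}$ have one element each, then \eqref{par} holds automatically. Part (i) then recovers the solvability conclusion of both main theorems of \cite{YH}, under the assumptions of the output feedback one. Our law needs neither relative states nor the observer states of neighbors. Its order may be higher than that of the laws in \cite{YH}.
\end{Remark}

In \cite{YH}, Assumptions \ref{A5} and \ref{A6} serve a particular stabilization method. With unknown delays of arbitrary bound they become necessary.

\begin{Theorem}\label{T2}
Under Assumptions \ref{A1}--\ref{A3}, the following statements are equivalent.

(a) For each $\bar r\in\mathbb Z^+$, some distributed law solves the problem on $\cD_0$ with $R_{con}=R_{com}=\{0,\dots,\bar r\}$.

(b) For each $\bar r\in\mathbb Z^+$, some centralized law solves the problem on $\cD_0$ with $R_{con}=\{0,\dots,\bar r\}$ and $R_{com}=\{0\}$.

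(c) Assumptions \ref{A4}--\ref{A7} hold.
\end{Theorem}

\begin{Proof}
Theorem \ref{T1} shows that (c) implies (a), and (a) clearly implies (b). Assume (b). Lemma \ref{Lnec} with $\bar r=1$ gives Assumptions \ref{A4} and \ref{A7}.

Suppose that some $\zeta\in\cZ$ has $|\zeta|>1$. Let $r^*$ be given by Lemma \ref{Lnormal} of the Appendix for $\kappa=Np$ and $s_1=1/\zeta$. Take a law for $\bar r=r^*$ and put
\[
\Theta(s,\mu)=\det\big(I-s\bA-s\mu\bB(H\otimes I_p)\bC\big)=s^{n_c}\Delta(1/s,\mu H).
\]
This polynomial has degree at most $Np$ in $\mu$, and $\Theta(0,\mu)=1$. The pattern in which all $h_i$ equal $r$ has $M(z)=z^{-r}H$. By Lemma \ref{Lchar}, $\Theta(s,s^r)\ne0$ on $\DD$ for $r=0,\dots,r^*$.

Lemma \ref{Lnormal} now gives $\Theta(1/\zeta,0)\ne0$, that is, $\zeta\notin\sigma(\bA)$. This contradicts Lemma \ref{Lnec}(a). Hence Assumptions \ref{A5} and \ref{A6} hold.
\end{Proof}

So far the law may depend on the graph. For $0<\rho<1$, let $\mathbb G_\rho$ be the class of all graphs, with any number of followers, such that $\sum_{j=0}^Na_{ij}=1$ for each follower and the nonnegative matrix $I-H$ has spectral radius at most $\rho$. For example, it contains every such normalized graph with $a_{i0}\ge1-\rho$ for all $i$. We say that a distributed law {\em serves} $\mathbb G_\rho$ if it solves the problem on $\cD_0$ for each graph of the class. The neighborhood $W$ may depend on the graph.

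\begin{Theorem}\label{T3}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $0<\rho<1$.

(i) Suppose that Assumptions \ref{A5} and \ref{A6} and condition \eqref{par} hold. Suppose also that, for each nonreal $\zeta\in\cZ$, some arc of the unit circle of length greater than $2\arcsin\rho$ contains none of the points $\zeta^{-r}$, $r\in R$. Then some distributed law serves $\mathbb G_\rho$.

(ii) A distributed law serving $\mathbb G_\rho$ with $R_{con}=R_{com}=\{0,\dots,\bar r\}$ exists for every $\bar r$ if and only if Assumptions \ref{A5}--\ref{A7} hold and each nonreal $\zeta\in\cZ$ is a root of unity whose order $k$ satisfies
\begin{equation}\label{arith}
\rho<\sin(\pi/k).
\end{equation}
\end{Theorem}

\begin{Proof}
(i) As in the proof of Theorem \ref{T1}, if Assumption \ref{A7} fails we may take all elements of $R$ to be even. The added delay only rotates the points $\zeta^{-r}$.

The matrix $M(z)$ is similar to $\diag(z^{-r_i})H$, where $r_i=h_i+d_i$. If $x$ is an eigenvector of the latter with eigenvalue $\lambda$, then $(1-\lambda z^{r_i})x_i=((I-H)x)_i$. Thus, entrywise,
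\[
\Big(\min_i|1-\lambda z^{r_i}|\Big)|x|\le(I-H)|x| .
\]
Iterating this inequality shows that the minimum is at most the spectral radius of $I-H$, and so at most $\rho$. Hence $|\lambda|\le1+\rho$ for $|z|\ge1$, and
\[
\Sigma(\zeta)\subset\bigcup_{r\in R}\{\lambda:|\lambda-\zeta^{-r}|\le\rho\}.
\]
Each of these discs subtends the angle $2\arcsin\rho$ at the origin. The arc hypothesis therefore gives a free ray at each nonreal $\zeta\in\cZ$. The ray $(-\infty,0]$ is free at $1$. At $-1$ the positive imaginary half-axis is free, and so is $(-\infty,0]$ if the elements of $R$ are even. Lemma \ref{Lkey} applies.

(ii) The powers of a root of unity of order $k$ leave open arcs of length $2\pi/k$. So sufficiency follows from (i).

For necessity, note that $\mathbb G_\rho$ contains the graph with $N=1$ and $a_{10}=1$. Theorem \ref{T2} then gives Assumptions \ref{A5}--\ref{A7}. Suppose that a nonreal $\zeta=e^{\imath\omega}\in\cZ$ is not a root of unity satisfying \eqref{arith}. Put
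\[
c=\sqrt{1-\rho^2},\qquad z_\epsilon=\zeta e^{(1+\imath)\epsilon}.
\]

We first claim that there are $r_0\in\mathbb Z^+$ and $\epsilon_0>0$ such that
\begin{equation}\label{cover}
\min_{0\le r\le r_0}|1-\mu z_\epsilon^r|\le\rho\qquad\text{whenever }|\mu|=c,\ 0<\epsilon\le\epsilon_0 .
\end{equation}
For $\mu=ce^{\imath\vartheta}$, the inequality $|1-\mu z_\epsilon^r|\le\rho$ is equivalent to
\begin{equation}\label{cosh}
\cos(\vartheta+r\omega+r\epsilon)\ge c\cosh(r\epsilon).
\end{equation}
If $\zeta$ is not a root of unity, its powers are dense in the circle. Choose $r_0$ such that for every $\vartheta$ some $r\le r_0$ has $\cos(\vartheta+r\omega)\ge(1+c)/2$. Then \eqref{cosh} holds for small $\epsilon$, uniformly in $\vartheta$.

Otherwise $\zeta$ has order $k\ge3$ and $c\le\cos(\pi/k)$. Take $r_0=3k$. Choose $j\in\{0,\dots,k-1\}$ such that $\vartheta+k\epsilon+j\omega$ is congruent modulo $2\pi$ to some $a\in[-\pi/k,\pi/k]$. Let $r=j$ if $a\ge0$, and $r=j+2k$ if $a<0$. The angle in \eqref{cosh} is then congruent to $a-(k-j)\epsilon$ or to $a+(k+j)\epsilon$, respectively. In both cases this number has modulus at most $\max\{\pi/k-\epsilon,\,2k\epsilon\}$. For small $\epsilon$ the maximum is $\pi/k-\epsilon$, and $\cos(\pi/k-\epsilon)\ge\cos(\pi/k)\cosh(3k\epsilon)$. This proves \eqref{cover}.

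Now let a law serve $\mathbb G_\rho$ for some $\bar r\ge r_0$. Arrange $N\ge2$ followers in a directed cycle with weights $\rho'\in(0,\rho]$, and give each the weight $1-\rho'$ from the leader. These graphs belong to $\mathbb G_\rho$. The eigenvalues $1-\rho'e^{2\pi\imath j/N}$ of their matrices $H$ are dense in the disc $|1-\lambda|\le\rho$.

Use equal input delays $r\le\bar r$ and no communication delay. By Lemma \ref{Lchar}, $f(z,\lambda z^{-r})\ne0$ on $|z|>1$ for this dense set of $\lambda$. For no $\lambda$ is this function identically zero, since it is asymptotic to $z^{n_c}$ at infinity; here $n_c$ is taken for $N=1$. By Hurwitz's theorem, it has no zero in $|z|>1$ for any $\lambda$ in the disc. In other words,
\[
f(z,\mu)\ne0\quad\text{if $|z|>1$ and $|1-\mu z^r|\le\rho$ for some $r\in\{0,\dots,\bar r\}$.}
\]

Apply \eqref{cover} to $\mu z_\epsilon^{\bar r-r_0}$. It follows that, for $0<\epsilon\le\epsilon_0$, the polynomial $f(z_\epsilon,\cdot)$ has no zero on the circle $|\mu|=ce^{-(\bar r-r_0)\epsilon}$. By the argument principle, the number of its zeros inside this circle does not depend on $\epsilon$.

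For the graph with $N=1$, Lemmas \ref{Lnec}(a) and \ref{Lchar} give $f(\zeta,0)=0$ and $f(\zeta,1)\ne0$. So this number is positive for small $\epsilon$, and hence also for $\epsilon_0$. Thus $f(z_{\epsilon_0},\cdot)$ has a zero of modulus less than $ce^{-(\bar r-r_0)\epsilon_0}$.

On the other hand, $\Theta(s,\mu)=s^{n_c}f(1/s,\mu)$ has degree at most $p$ in $\mu$, and $\Theta(s,s^r)\ne0$ on $\DD$ for $r\le\bar r$. The numbers $r_0$ and $\epsilon_0$ do not depend on $\bar r$. For large $\bar r$, this contradicts Lemma \ref{Lnormal} with $\kappa=p$ and $s_1=1/z_{\epsilon_0}$.
\end{Proof}

\begin{Remark}
The necessity statements concern finite-dimensional LTI laws driven by \eqref{ev}. They do not cover laws that measure states, or laws that measure the delayed input $u_i(t-h_i)$ as in \cite{Liu20}. The necessity in Theorem \ref{T3}(ii) is for the identical laws \eqref{dist} only.
\end{Remark}

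\section{EXAMPLE}\label{S5}

The example of \cite{YH} has four followers with
\[
A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad B=\begin{pmatrix}1\\1\end{pmatrix},\quad C=\begin{pmatrix}1&0\end{pmatrix},\quad
S=\begin{pmatrix}\cos1&\sin1\\-\sin1&\cos1\end{pmatrix}.
\]
Its edges are $0\to1$, $0\to2$, $1\to3$ and $1\to4$, with unit weights. Both delays are known there and equal to one. At the frequency $\omega=1$, a condition of the form $\bar r\omega<\pi/2$ would allow an unknown delay of only one step.

Here $\cZ=\{1,\zeta,\bar\zeta\}$ with $\zeta=e^{\imath}$, and Assumptions \ref{A1}--\ref{A7} hold. Each follower has one neighbor, so Theorem \ref{T1}(i) covers all delay patterns for any finite $R_{con}$ and $R_{com}$. We verify directly that a law of order eight suffices.

For $0<a<1$ and small $\epsilon>0$, let $u_i=-\mathcal K(\mathsf z)e_{vi}$, where
\[
\begin{aligned}
\mathcal K(z)&=\frac{2\epsilon(z-1)+\epsilon^2}{z^2}+\frac{(z-1)^2}{z^2}\Big(\gamma(z/\zeta-1)+\gamma(z/\bar\zeta-1)\Big),\\
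\gamma(s)&=\frac{(1-a)\epsilon}{s+\epsilon}+\frac{2a\epsilon^2}{s+\epsilon^2}+\frac{\epsilon^3}{s}.
\end{aligned}
\]
This function is real and strictly proper. By partial fractions, it can be realized as the internal model \eqref{im} in parallel with a stable system of order six.

The follower has transfer function $z/(z-1)^2$, and $M(z)$ is triangular with diagonal entries $z^{-r}$, $r\in R$. So we must locate the roots of
\begin{equation}\label{exchar}
1+\frac{z^{1-r}\mathcal K(z)}{(z-1)^2}=0 .
\end{equation}
As $\epsilon\to0$, the corresponding characteristic polynomial $z^rf(z,z^{-r})$ tends to
\[
z^{r+2}(z-1)^2(z-\zeta)^3(z-\bar\zeta)^3 .
\]
Only the eight roots near the unit circle need attention.

With $z=1+\epsilon s$, the left side of \eqref{exchar} tends to $(s+1)^2/s^2$. By Hurwitz's theorem, two roots have the form $1-\epsilon+o(\epsilon)$.

Now put $c=\zeta^{-r-1}$ and $z=\zeta(1+\epsilon^js)$ for $j=1,2,3$. The three limits are
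\[
1+\frac{c(1-a)}{s+1},\qquad 1+c\Big(1-a+\frac{2a}{s+1}\Big),\qquad 1+c\Big(1+a+\frac1s\Big).
\]
Their zeros are
\[
s_1=-1-c(1-a),\qquad s_2=-\frac{1+c(1+a)}{1+c(1-a)},\qquad s_3=-\frac{c}{1+c(1+a)} .
\]
The three roots near $\zeta$ are therefore $\zeta(1+\epsilon^js_j+o(\epsilon^j))$, and those near $\bar\zeta$ are their conjugates. The real parts of $s_1$ and $s_3$ are always negative. That of $s_2$ is negative exactly when
\[
a<|1+c|=2\big|\cos\tfrac{r+1}{2}\big| .
\]
Since $\pi$ is irrational, the right side never vanishes. So for any finite $R$ we can fix $a$ satisfying this inequality for all $r\in R$. For small $\epsilon$ all roots then lie in $\DD$, and Lemmas \ref{Lchar} and \ref{Lim} show that the problem is solved.

For instance, the minimum of the right side over $0\le r\le20$ is $2\cos(3/2)>0.14$. Thus $a=0.1$ covers all input and communication delays of up to ten steps each.

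The picture changes if one law must serve a whole class $\mathbb G_\rho$. As $e^{\imath}$ is not a root of unity, Theorem \ref{T3} shows that the tolerable delay bound is then finite for every $\rho\in(0,1)$. If the exosystem frequency is moved from $1$ to $\pi/3$, every delay bound can be tolerated exactly when $\rho<1/2$.

\section{CONCLUSION}\label{S6}

Under the standard conditions, we have determined when LTI feedback of relative outputs achieves cooperative robust output regulation for unknown constant delays of any given bound. Apart from a parity condition at $-1$, and a generic condition on the weights when delays vary from link to link, the assumptions used in \cite{YH} for one known delay are sufficient and necessary. The construction uses slow filters, and we have given no lower bound on the convergence rate or on the size of the admissible parameter perturbations. Such bounds, and the case of time-varying delays, remain to be studied.

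\section*{APPENDIX}

Let $\mathbb P^\kappa$ denote complex projective space of dimension $\kappa$. Hyperplanes are in general position if no $\kappa+1$ of them have a common point. We use two published results.

\begin{ALemma}[Rescaling \cite{Zal,AK}]\label{Lzal}
Suppose that a sequence of holomorphic maps $c_j$ from a plane domain $\Omega$ into $\mathbb P^\kappa$ has no locally uniformly convergent subsequence. Then, along a subsequence, there are points $a_j\to a\in\Omega$ and positive numbers $\delta_j\to0$ such that the maps $s\mapsto c_j(a_j+\delta_js)$ converge locally uniformly on $\CC$ to a nonconstant holomorphic map.
\end{ALemma}

\begin{ALemma}[Fujimoto \cite{Fuj}, Green \cite{Green}]\label{Lgreen}
A holomorphic map $\CC\to\mathbb P^\kappa$ that omits $2\kappa+1$ hyperplanes in general position is constant.
\end{ALemma}

The next lemma is the form needed in Theorems \ref{T2} and \ref{T3}. Its constants do not depend on the order of the controller.

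\begin{ALemma}\label{Lnormal}
For each integer $\kappa\ge1$ and each $s_1\in\DD$, there are $r^*\in\mathbb Z^+$ and $\mu^*>0$ with the following property. Let $\Theta(s,\mu)=\sum_{k=0}^\kappa\theta_k(s)\mu^k$ have holomorphic coefficients on $\DD$, and suppose that $\Theta(s,s^r)\ne0$ for all $s\in\DD$ and $r=0,\dots,r^*$. Then $\Theta(s_1,\mu)\ne0$ for $|\mu|\le\mu^*$.
\end{ALemma}

\begin{Proof}
Suppose not. Then there are functions $\Theta_j$ of this form and numbers $\mu_j\to0$ such that $\Theta_j(s,s^r)$ has no zero in $\DD$ for $r\le j$, while $\Theta_j(s_1,\mu_j)=0$.

The coefficients of $\Theta_j$ have no common zero. They define a holomorphic map $c_j$ from $\Omega=\DD\setminus\{0\}$ into $\mathbb P^\kappa$. For $s\in\Omega$ the numbers $s^r$ are distinct. By Vandermonde's determinant, the hyperplanes
\[
\mathcal H_r(s)=\Big\{[X_0:\dots:X_\kappa]:\ \sum_{k=0}^\kappa X_ks^{rk}=0\Big\},\qquad r\in\mathbb Z^+,
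\]
are in general position. Also $c_j(s)\notin\mathcal H_r(s)$ for $r\le j$.

Some subsequence of $(c_j)$ converges locally uniformly on $\Omega$. Otherwise Lemma \ref{Lzal} gives a point $a\in\Omega$ and a nonconstant limit map on $\CC$. By Hurwitz's theorem, for each $r$ this map either omits $\mathcal H_r(a)$ or has its image in it. The latter can occur for at most $\kappa$ values of $r$. This contradicts Lemma \ref{Lgreen}.

Pass to such a subsequence, with limit $c$. By Hurwitz's theorem and the connectedness of $\Omega$, the relation $c(s)\in\mathcal H_r(s)$ holds either for all $s\in\Omega$ or for none. The first case occurs for at most $\kappa$ values of $r$. Fix an index $r_1$ for which the second case occurs.

For $j\ge r_1$, divide $\Theta_j$ by the zero-free function $\Theta_j(s,s^{r_1})$. This preserves all the properties of $\Theta_j$ stated above. The new coefficients are obtained by evaluating $X_k/\sum_lX_ls^{r_1l}$ at $c_j(s)$, so they converge locally uniformly on $\Omega$. They are holomorphic on $\DD$, so by the maximum principle they converge locally uniformly on $\DD$. The limit $\Theta=\sum_k\theta_k\mu^k$ satisfies
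\[
\Theta(s,s^{r_1})\equiv1,\qquad \theta_0(s_1)=\Theta(s_1,0)=0 .
\]

By Hurwitz's theorem, each function $\Theta(s,s^r)$ is either zero-free or identically zero on $\DD$. The latter occurs for at most $\kappa$ values of $r$. Hence these functions are zero-free for all large $r$. Their value at $s=0$ is $\theta_0(0)$, so $\theta_0(0)\ne0$. As $r\to\infty$ they converge locally uniformly to $\theta_0$. A last application of Hurwitz's theorem shows that $\theta_0$ has no zero in $\DD$. This contradicts $\theta_0(s_1)=0$.
\end{Proof}

\end{document}
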